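\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{discussion}{Discussion}

\begin{document}
\title{On the Maximizers in Marton's Sum-Rate:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two theorems by which Gohari, El Gamal and Anantharam narrow the search for Marton's sum-rate on an irreducible finite broadcast channel with strictly positive transition matrices. We show that the first-order condition at a maximizer is strict: among the input symbols in use, the one sent for a pair $(u,v)$ is the only one with the highest score. The generalized ``no XOR'' condition then follows by adding up scores. Next, we read off the cardinality bounds and the remaining constraints from one formula for the objective.
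\end{abstract}

\section{Introduction}
Let $q(y,z|x)$ be a two-receiver broadcast channel with finite alphabets $\mathcal{X}$, $\mathcal{Y}$ and $\mathcal{Z}$. For $\lambda\in[0,1]$, $\bar\lambda=1-\lambda$, and random variables distributed as $p(u,v,w,x)q(y,z|x)$, put
\begin{align*}
J(U,V,W)={}&\lambda I(W;Y)+\bar\lambda I(W;Z)+I(U;Y|W)\\
&+I(V;Z|W)-I(U;V|W),
\end{align*}
and let $T_\lambda$ be the supremum of $J$. The sum-rate of Marton's inner bound \cite{Marton} equals $\min_\lambda T_\lambda$ \cite[Claim 2]{GEA}. Once $p(w,x)$ is chosen, what remains for each value of $W$ is to maximize
$$F=I(U;Y)+I(V;Z)-I(U;V)$$
at a fixed input distribution.

Gohari and Anantharam \cite{GA} bounded the auxiliary alphabets in these problems. Nair, Wang and Geng \cite{NWG} found the maximum of $F$ for binary inputs, and one of their steps rules out $X=U\oplus V$. Gohari, El Gamal and Anantharam \cite{GEA} extended that step to all finite alphabets (their Theorem 1) and used it to restrict the search for $T_\lambda$ (their Theorem 2).\footnote{Numbering and comparisons refer to the arXiv version of \cite{GEA}.} Both theorems assume an irreducible channel with strictly positive transition matrices. Later work includes another treatment of the XOR case \cite{GNA} and the bound $|\mathcal{U}|+|\mathcal{V}|\leq|\mathcal{X}|+1$ \cite{AGN}. Theorem 1 of \cite{GEA} is used in the recent disproof of the Markovity conjecture \cite{LH}, which led to a channel on which Marton's bound is not tight \cite{HLL}.

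In this paper we prove both theorems in full, under the same assumptions. We use only elementary properties of entropy and convexity, and no result of the papers above.

\emph{Extensions of the binary inequality:} The hard part of \cite[Theorem 1]{GEA} is a condition on the profile of the mapping $(u,v)\mapsto x$. In \cite{GEA} it has a separate proof, which randomizes every cell of the mapping among several competing mappings and takes three appendices to verify. We show that it is a consequence of the first-order condition, once that condition is known to be strict. Strictness concerns one cell and needs one coin toss. Two devices here come from \cite{GEA}: shifting mass between two cells, and adjoining independent randomness to $U$. Our observation is that, used together, they give a gain of \emph{first} order in the shifted mass. We have not seen the resulting strict inequality elsewhere. The nearest statement we know is \cite[Lemma 3]{LH}, which excludes randomized maximizers of a dual functional but does not address ties in the first-order condition.

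\emph{Sum rate evaluation:} The proof of \cite[Theorem 2]{GEA} carries a second objective, $I(W;Y)+I(W;Z)$, through two more appendices. It also imports a cardinality theorem and an entropy expansion from \cite{GA}. We need none of these. We keep two ideas of \cite{GEA}, namely preserving $p(w,y)$ while reweighting $U$, and moving a degraded version of $U$ into $W$. We carry out the first by the convexity argument of \cite[Section IV-B]{GA}, and the second by a direct identity.

Section \ref{Section:Main} states the theorems, and Section \ref{Section:Proofs} proves them.

\section{Main Results}\label{Section:Main}
Logarithms are natural. The auxiliary variables $U,V,W$ range over finite alphabets of arbitrary size, and the outputs are always generated from $X$ by the channel.

\subsection{Extensions of the binary inequality}
\begin{definition}
A channel is \emph{positive} if $q(y|x)>0$ and $q(z|x)>0$ for all $x,y,z$. It is \emph{irreducible} if, whenever $x\neq x'$, we have $q(y|x)\neq q(y|x')$ for some $y$ or $q(z|x)\neq q(z|x')$ for some $z$.
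\end{definition}

\begin{definition}
View a mapping $\eta:\mathcal{U}\times\mathcal{V}\to\mathcal{X}$ as a table with cells $(u,v)$. Its \emph{profile} $\overrightarrow{v_\eta}$ is the vector of all the row and column counts
\begin{align*}
m_\eta(u,x)&=|\{v:\eta(u,v)=x\}|,\\
n_\eta(v,x)&=|\{u:\eta(u,v)=x\}|.
\end{align*}
\end{definition}

Given an input distribution, call $p(u,v,x)$ \emph{admissible} if it has that marginal on $X$ and makes $X$ a function of $(U,V)$.

\begin{theorem}\label{Thm:One}
Let the channel be positive and irreducible, and fix $p(x)$. Suppose that $p(u,v,x)$, with $X=\xi(U,V)$, maximizes $F$ among admissible distributions. Discard the values of $U$ and of $V$ that have probability zero. Then:
\begin{itemize}
\item All of $p(u,v)$, $p(u,y)$ and $p(v,z)$ are positive.
\item The profile $\overrightarrow{v_\xi}$ is not a convex combination of profiles of mappings $\mathcal{U}\times\mathcal{V}\to\mathcal{X}$ other than $\xi$.
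\item Define
\begin{align*}
f_u(x)&=\textstyle\sum_y q(y|x)\log p(u,y),\\
g_v(x)&=\textstyle\sum_z q(z|x)\log p(v,z),\\
h(x)&=\min_{u,v}\big[\log p(u,v)-f_u(x)-g_v(x)\big],
\end{align*}
and the \emph{score} $s_{uv}(x)=f_u(x)+g_v(x)+h(x)$. In every cell,
\begin{equation}
\log p(u,v)=\max_x s_{uv}(x)=s_{uv}(\xi(u,v)).\label{eq:max}
\end{equation}
Moreover, if $p(x)>0$ and $x\neq\xi(u,v)$, then
\begin{equation}
s_{uv}(x)<s_{uv}(\xi(u,v)).\label{eq:strict}
\end{equation}
\end{itemize}
\end{theorem}

\begin{discussion}
This is \cite[Theorem 1]{GEA} with (\ref{eq:strict}) added. To see what the addition does, let $\xi(u_0,v_0)=\xi(u_1,v_1)=x_0$. The scores of $x_0$ have the same sum along the two diagonals of this rectangle, so
$$p(u_0,v_0)p(u_1,v_1)<p(u_0,v_1)p(u_1,v_0)$$
unless all four corners carry $x_0$. An XOR pattern would give both this inequality and its reverse. The proof of the second bullet is the same summation, taken over the whole table.
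\end{discussion}

\subsection{Sum rate evaluation}
For $p(w)>0$, let $(U_w,V_w,X_w,Y_w,Z_w)$ have the conditional law of $(U,V,X,Y,Z)$ given $W=w$. Let $\mathcal{U}_w$ and $\mathcal{V}_w$ be the supports of $U_w$ and $V_w$.

\begin{theorem}\label{Thm:Two}
Let the channel be positive and irreducible, and let $\lambda\in[0,1]$. Then $T_\lambda$ is attained by a distribution with all of the following properties, where $w$ is any value with $p(w)>0$:
\begin{itemize}
\item $|\mathcal{U}|\leq\min(|\mathcal{X}|,|\mathcal{Y}|)$, $|\mathcal{V}|\leq\min(|\mathcal{X}|,|\mathcal{Z}|)$ and $|\mathcal{W}|\leq|\mathcal{X}|$.
\item $X_w=\xi^{(w)}(U_w,V_w)$ for some $\xi^{(w)}:\mathcal{U}_w\times\mathcal{V}_w\to\mathcal{X}$.
\item The profile of $\xi^{(w)}$ is not a convex combination of profiles of other mappings $\mathcal{U}_w\times\mathcal{V}_w\to\mathcal{X}$.
\item The first and third bullets of Theorem \ref{Thm:One} hold on $\mathcal{U}_w\times\mathcal{V}_w$, with $p(\cdot|w)$ and $\xi^{(w)}$ in place of $p$ and $\xi$.
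\item For all Markov chains $\overline{U}\to U_w\to V_wX_wY_wZ_w$ and $\overline{V}\to V_w\to U_wX_wY_wZ_w$,
\begin{align*}
I(\overline{U};Y_w)&\geq I(\overline{U};V_wZ_w),\\
I(\overline{V};Z_w)&\geq I(\overline{V};U_wY_w).
\end{align*}
\end{itemize}
\end{theorem}

\begin{discussion}
This is \cite[Theorem 2]{GEA}. The proof in fact bounds $|\mathcal{U}|$ and $|\mathcal{V}|$ by the ranks of the matrices $q(y|x)$ and $q(z|x)$. It uses positivity and irreducibility only for the third and fourth bullets.
\end{discussion}

\section{Proofs}\label{Section:Proofs}
\begin{IEEEproof}[Proof of Theorem \ref{Thm:One}]
Since the channel is positive, so are $p(u,y)$ and $p(v,z)$. Hence $f_u$ and $g_v$ are finite. Put
$$c_{uv}(x)=\log p(u,v)-f_u(x)-g_v(x)\in[-\infty,\infty).$$
Take a cell $(a,b)$ with $p(a,b)>0$, let $x=\xi(a,b)$, and take any cell $(u,v)$. Form $p_\epsilon$ from $p$ by moving a small mass $\epsilon$ from $(a,b,x)$ to $(u,v,x)$. This preserves the law of $X$, and so the first two terms of
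$$F=H(Y)+H(Z)+H(UV)-H(UY)-H(VZ).$$
The rest has partial derivative $1-c_{uv}(x)$ with respect to $p(u,v,x)$. Therefore
\begin{equation}
\lim_{\epsilon\downarrow0}\frac{F(p)-F(p_\epsilon)}{\epsilon}=c_{uv}(x)-c_{ab}(x).\label{eq:slope}
\end{equation}
If $p(u,v)=0$, both sides are $-\infty$, since $H(UV)$ gains a term $-\epsilon\log\epsilon$ and all other changes are $O(\epsilon)$. There are three cases, according to what the cell $(u,v)$ holds under $p$.

\emph{Case 1: The cell is empty.} Then $p_\epsilon$ is admissible, so the limit (\ref{eq:slope}) is non-negative and cannot be $-\infty$. Thus no cell is empty, which proves the \textbf{first bullet}.

\emph{Case 2: The cell holds $x$.} Again $p_\epsilon$ is admissible, so $c_{uv}(x)\geq c_{ab}(x)$.

\emph{Case 3: The cell holds $x'\neq x$.} By irreducibility and the symmetry between $(U,Y)$ and $(V,Z)$, we may assume that $q(y|x)\neq q(y|x')$ for some $y$. Generate $p_\epsilon$ as follows. Draw $(U,V)$ from its marginal under $p_\epsilon$, and toss an independent coin $S\in\{0,1\}$ with
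$$P(S=1)=\delta=\frac{\epsilon}{p(u,v)+\epsilon}.$$
Send $X=x$ if $(U,V,S)=(u,v,1)$, and $X=\xi(U,V)$ otherwise. With $(U,S)$ in the role of $U$, this distribution is admissible. Since $I(US;V)=I(U;V)$, its value is $F(p_\epsilon)+I(S;Y|U)$. The maximality of $p$ now gives
\begin{align}
F(p)-F(p_\epsilon)&\geq I(S;Y|U)\nonumber\\
&\geq\delta\,p_\epsilon(u)\,D\big(P_{Y|U=u,S=1}\,\|\,P_{Y|U=u}\big).\label{eq:coin}
\end{align}
The last step writes $I(S;Y|U)$ as an average of divergences and keeps one of them. As $\epsilon\downarrow0$, the second law in (\ref{eq:coin}) tends to the positive law $p(y|u)$, and the first tends to the different law
$$r(y)=p(y|u)+p(v|u)\big[q(y|x)-q(y|x')\big].$$
Dividing (\ref{eq:coin}) by $\epsilon$ and using (\ref{eq:slope}), we get
$$c_{uv}(x)-c_{ab}(x)\geq\frac{D\big(r(y)\,\|\,p(y|u)\big)}{p(v|u)}>0.$$

Cases 2 and 3 show that, when $p(x)>0$, the minimum $h(x)$ of $c_{uv}(x)$ is attained exactly at the cells that hold $x$. For every $x\in\mathcal{X}$ we also have, by definition,
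$$\log p(u,v)-s_{uv}(x)=c_{uv}(x)-h(x)\geq0.$$
These two facts give (\ref{eq:max}) and (\ref{eq:strict}), that is, the \textbf{third bullet}.

For the \textbf{second bullet}, note that the total score of a mapping $\eta$ is a linear function of its profile:
\begin{align*}
L(\eta)&=\sum_{u,v}s_{uv}(\eta(u,v))\\
&=\sum_{u,x}m_\eta(u,x)\big[f_u(x)+h(x)\big]+\sum_{v,x}n_\eta(v,x)g_v(x).
\end{align*}
Suppose that $\overrightarrow{v_\xi}=\sum_t\alpha_t\overrightarrow{v_{\xi_t}}$, where $\xi_t\neq\xi$, $\alpha_t>0$ and $\sum_t\alpha_t=1$. Counts are non-negative, so each $\xi_t$ uses only symbols that $\xi$ uses, and these have $p(x)>0$. By (\ref{eq:strict}), $L(\xi_t)<L(\xi)$ for every $t$. This contradicts $L(\xi)=\sum_t\alpha_tL(\xi_t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:Two}]
The statement is unchanged when $(U,Y,\lambda)$ and $(V,Z,\bar\lambda)$ are exchanged, so assume that $\lambda>0$. Expanding the mutual informations gives
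\begin{align}
J={}&H(Y)+\bar\lambda I(W;Z)-\bar\lambda I(W;Y)-H(V|WZ)\nonumber\\
&+\big[H(V|UW)-H(Y|UW)\big].\label{eq:J}
\end{align}
If $\overline{U}\to UW\to VXYZ$, adjoining $\overline{U}$ to $W$ leaves the bracket unchanged. Hence
\begin{align}
&J(U,V,W\overline{U})-J(U,V,W)\nonumber\\
&\quad=\bar\lambda I(\overline{U};Z|W)-\bar\lambda I(\overline{U};Y|W)+I(\overline{U};V|WZ)\nonumber\\
&\quad\geq\bar\lambda\big[I(\overline{U};VZ|W)-I(\overline{U};Y|W)\big].\label{eq:move}
\end{align}

We first show that any distribution can be made to satisfy the \textbf{first and second bullets} without lowering $J$. We use the following standard fact. Given finitely many pmfs that span a space of dimension $d$, the mixing weights that produce a given mixture form a polytope. A convex function of the weights is maximized at a vertex, and a vertex has at most $d$ non-zero weights. Indeed, a linear dependence among the pmfs with non-zero weight would let us move the weights in two opposite directions.

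\emph{Step 1.} Write $X$ as a function of $(U,V,W,N)$, where $N$ is independent of $(U,V,W)$ and lists one sample from each $p(x|u,v,w)$. (This is the usual functional representation \cite{EK}.) Replace $V$ by $(V,N)$. In the definition of $J$, the term $I(V;Z|W)$ does not decrease and the others do not change. Now $X$ is a function of $(U,V,W)$.

\emph{Step 2.} Vary $p(w)$, keeping $p(u,v,x|w)$ and the mixture $p(x)$ fixed. Then $H(Y)$ and $H(Z)$ are fixed, so $J$ is affine in $p(w)$. A maximizing vertex uses at most $|\mathcal{X}|$ values of $W$.

\emph{Step 3.} For each $w$ in turn, vary $p(u|w)$, keeping the law of $W$, the laws $p(v,x|u,w)$, and the mixture
$$p(y|w)=\textstyle\sum_u p(u|w)p(y|u,w)$$
fixed. In (\ref{eq:J}), $H(Y)$ and $I(W;Y)$ are constant and the bracket is affine. The term $I(W;Z)$ is convex in $p(z|w)$, and $-H(V|WZ)$ is convex in $p(v,w,z)$. So $J$ is convex in $p(u|w)$. The pmfs $p(y|u,w)$ lie in the span of the pmfs $q(y|x)$, whose dimension is at most $\min(|\mathcal{X}|,|\mathcal{Y}|)$. At a maximizing vertex, $|\mathcal{U}_w|$ is at most this dimension. Then treat $V$ in the symmetric way.

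Steps 2 and 3 never enlarge the support of $(U,V,W,X)$, so they preserve what was achieved before them. Relabeling $U$ and $V$ separately for each $w$ gives the first two bullets. Note that a constant $U$ stays constant throughout.

Thus $T_\lambda$ is the supremum of a continuous function over one finite-dimensional simplex, and is attained. If $\lambda=1$, it is attained with $U$ constant: by (\ref{eq:move}) with $\overline{U}=U$ we may adjoin $U$ to $W$, after which replacing $U$ by a constant does not change $J$. Take a maximizer, with $U$ constant if $\lambda=1$, and apply Steps 1--3 to it. We check that the result has the remaining properties.

Each $p(u,v,x|w)$ maximizes $F$ at the input distribution $p(x|w)$. Otherwise we could substitute a better one, which would preserve $p(w,x)$ and raise $J$ above $T_\lambda$. So Theorem \ref{Thm:One} gives the \textbf{third and fourth bullets}.

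For the \textbf{fifth bullet} we may take $\overline{U}$ and $\overline{V}$ finite, since mutual information is a supremum over finite quantizations. Generate $\overline{U}$ from $U$ by the given channel when $W=w$, and let it be constant otherwise. Maximality and (\ref{eq:move}) give
$$0\geq\bar\lambda\,p(w)\big[I(\overline{U};V_wZ_w)-I(\overline{U};Y_w)\big].$$
This proves the first inequality when $\lambda<1$. When $\lambda=1$, both of its sides vanish because $U$ is constant. The symmetric argument for $\overline{V}$ has the factor $\lambda>0$ in place of $\bar\lambda$, and proves the second inequality.
\end{IEEEproof}

\end{document}
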